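# Matching the Risk of Ridge Regression with the Fewest Sketched Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many randomly projected features are needed to predict as well as ridge regression on the full design, when any oblivious sketch and any estimator may be used. For designs of rank $k$ and signals with $\|X\beta\|\le\rho\sigma$, the sketch size that is necessary and sufficient for expected risk inflation $1+\varepsilon$ is of order
$$\frac{\min(k,\rho^2)}{\varepsilon}+\rho\sqrt{\frac k\varepsilon}.$$
No condition number appears, and for weak signals the size is far below the rank. The rate is attained by moving the ridge weights slightly towards principal component regression. For strong signals we also find the exact limiting minimax inflation. With $m$ sketched features and $\rho\sqrt k/m\to\eta$, it is $1+\eta^2/27+O(\eta^4)$, and the Subsampled Randomized Hadamard Transform attains it. Ordinary ridge regression on the same sketch has inflation $1+\eta/2$.

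## 1 Introduction

When the number of features $p$ is much larger than the number of observations $n$, ridge regression (RR) can be accelerated by compressing the features. The SRHT-DRR algorithm of Lu, Dhillon, Foster and Ungar [1] replaces the design $X$ by $X\Theta^\top$, where $\Theta$ is a Subsampled Randomized Hadamard Transform (SRHT) with $m$ rows, and runs RR on the result. Its quality is measured by *risk inflation*, the ratio of its fixed design risk to that of exact RR.

This inflation has two possible sources. The sketch may have destroyed information, or RR may use the remaining information badly. We ask how much inflation is unavoidable, over all oblivious sketches and all estimators that see only the sketched design and the response.

The answer depends on the strength of the signal. For a full rank design with $\mathrm{SNR}=\|X\beta\|^2/(n\sigma^2)$, the number of features needed for inflation $1+\varepsilon$ is of order
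$$n\left(\frac{\min(1,\mathrm{SNR})}{\varepsilon}+\sqrt{\frac{\mathrm{SNR}}{\varepsilon}}\right).$$
Theorem 1 gives a linear estimator that attains this with a Gaussian sketch, and with one extra logarithm for the SRHT. Theorem 2 gives the matching lower bound. Theorem 3 identifies the exact minimax inflation for strong signals. SRHT-DRR misses the optimal size by an unbounded factor for both weak and strong signals.

The improvement has a simple explanation. A sketch leaks signal from the large eigendirections of $XX^\top$ into the small ones. Exact RR has losses of its own there: a little bias in the large directions and a little variance in the small ones. An estimator that removes these two losses can use the savings to pay for the leak.

### 1.1 Related Work

Theorem 1 of [1] states a high probability inflation bound that does not depend on the signal. Its proof treats the bias as monotone in the kernel matrix, which fails because $t\mapsto -t^{-2}$ is not operator monotone. We do not use that theorem. Our lower bound shows that, for the expected risk, dependence on the signal is necessary for every estimator.

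Other work controls different quantities. Spectral approximation preserves a surrogate upper bound on the risk [2]. Sketches of roughly the statistical dimension preserve minimax rates over a ball [3, 4]. The algorithms of [5, 6] approximate the RR coefficients using further passes over $X$, and [6] proves a lower bound for the RR objective of the plug-in solution that grows with $\|X\|^2/\lambda$. Resampling reduces the bias of the sketched solution [7].

The risk of RR on random features is known asymptotically [8] and through deterministic equivalents [9]. The leakage term in our Lemma 4 appears, for RR, in [9]. The guarantees there assume that two ratios are bounded, namely $\operatorname{Tr}G/\operatorname{Tr}G^2$ and $Z^\top TZ/Z^\top T^2Z$ in our notation. Our results need no such assumption, and these ratios are unbounded over our hard instances.

Lower bounds for all estimators are known for least squares with sketched *observations* [10, 11], and [12] gives a sharp bound for sketch-and-solve over all oblivious embeddings. We know of no earlier determination of the minimax risk inflation for sketched features.

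We borrow two ideas. Combining a constant-accuracy embedding with a second moment bound goes back to Sarlós [13] and is used for RR in [6]. Lowering linear weights by a threshold determined by an energy constraint is in the spirit of Pinsker [14].

## 2 Clipped Ridge Regression on a Sketch

We first state the problem, then the properties of the sketches, and then the algorithm. The letters $c,C$ denote positive constants, which are universal except in Section 3.4. For matrices, $\|\cdot\|$ is the spectral norm, and $(\cdot)_+$ is the positive part.

### 2.1 Ridge Regression and Risk Inflation

Let $X$ be an $n\times p$ design and let $Y=Z+\xi$, where $Z=X\beta$ and $\xi\sim N(0,\sigma^2I)$. Our upper bounds use only the mean and covariance of $\xi$. With $K=XX^\top$, put
$$G=K(K+n\lambda I)^{-1},\qquad T=I-G.$$
RR predicts $GY$. Dropping the customary factor $1/n$, its risk is
$$R=\mathbb E\|GY-Z\|^2=B+V,\qquad B=\|TZ\|^2,\quad V=\sigma^2\|G\|_F^2 .$$

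A *procedure of size $m$* consists of a random $m\times p$ matrix $\Theta$, drawn independently of the data, and a possibly randomized function $\hat Y$ of $(\Theta,X\Theta^\top,Y)$. Both may depend on $n,p,k,\rho,\sigma,\lambda$. Its *inflation* is the least $\Gamma$ such that
$$\mathbb E_{\Theta,\xi}\|\hat Y-Z\|^2\le\Gamma R\qquad\text{whenever }\operatorname{rank}X\le k\text{ and }\|Z\|\le\rho\sigma .$$
Let $\Gamma^*(k,\rho,m)$ be the supremum over $(n,p)$ of the infimum of the inflation over procedures. Let $m^*(k,\rho,\varepsilon)$ be the least $m$ with $\Gamma^*\le1+\varepsilon$. We write $\kappa=\min(k,\rho^2)$.

### 2.2 Definition and Properties of the Sketches

A Gaussian sketch has independent $N(0,1/m)$ entries. An SRHT consists of $m$ rows of $\sqrt{p/m}\,HD$, sampled uniformly without replacement. Here $H$ is the orthogonal Walsh-Hadamard matrix and $D$ is a diagonal matrix of random signs. We pad $X$ with zero columns so that $p\ge m$ is a power of two.

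Put $q=2+4\log_2m$. Let $\omega=1$ for the Gaussian sketch and $\omega=q$ for the SRHT.

**Lemma 1.** *Both sketches satisfy $\mathbb E\,\Theta^\top\Theta=I$. For all vectors $a,b$,*
$$\mathbb E\big(a^\top(\Theta^\top\Theta-I)b\big)^2\le\frac{\|a\|^2\|b\|^2+\langle a,b\rangle^2}{m},\tag{1}$$
*with equality in the Gaussian case. For every matrix $W$ with $p$ columns,*
$$\big(\mathbb E\|W(\Theta^\top\Theta-I)W^\top\|^q\big)^{1/q}\le C(\|W\|\sqrt\nu+\nu),\qquad \nu=\frac\omega m\big(\|W\|_F^2+q\|W\|^2\big).\tag{2}$$

Bounds of this type are standard; see [15]. The Appendix gives a proof.

### 2.3 The Algorithm

---

**Clipped Sketched Ridge Regression (CSRR)**

Input: $X$, $Y$, $\lambda$, sketch size $m$, tolerance $\varepsilon$, signal bound $\rho$.

Output: weights $\beta_H\in\mathbb R^m$ and prediction $\hat Y=X_H\beta_H$.

- Form $X_H=X\Theta^\top$ and its thin SVD $\sum_i\varsigma_i\mathbf u_i\mathbf v_i^\top$.
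- Form the ridge weights $\hat g_i=\varsigma_i^2/(\varsigma_i^2+n\lambda)$.
- Clip them: $c_i=\min\{1,(\hat g_i-\varepsilon)_+/(1-2\varepsilon)\}$.
- Cap their sum: $h_i=(c_i-t)_+$, for the least $t\ge0$ with $\sum_ih_i\le\rho^2$.
- Return $\beta_H=\sum_i(h_i/\varsigma_i)\langle\mathbf u_i,Y\rangle\mathbf v_i$.

---

**Remark 1.** With an SRHT the cost is $O(np\log m+nm\min(n,m))$, which is no more than the order of the cost of SRHT-DRR. If $\rho^2\ge k$ the cap is inactive, and $\rho$ is needed only to choose $m$.

## 3 Theory

Rescaling $X$ and $Y$, we assume $n\lambda=\sigma=1$. We work in an eigenbasis of $K$, with eigenvalues $x_i$. The eigenvalues of $T$ and $G$ are $\tau_i=1/(1+x_i)$ and $g_i=1-\tau_i$. Define
$$\hat T=(I+X_HX_H^\top)^{-1},\quad \hat G=I-\hat T,\quad F=T^{1/2}X(\Theta^\top\Theta-I)X^\top T^{1/2},\quad u=T^{1/2}Z,\quad d=\operatorname{Tr}G .$$
Then $\mathbb EF=0$, $F\succeq-G$, and
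$$\hat T=T^{1/2}(I+F)^{-1}T^{1/2}.\tag{3}$$
By (1) and Cauchy-Schwarz, for every fixed vector $y$,
$$\mathbb EF_{ij}^2\le\frac{2g_ig_j}m,\qquad \mathbb E\|Fy\|^2\le\frac{2d}m\|y\|^2,\qquad d\le\sqrt{kV},\qquad\|u\|^2\le\rho\sqrt B.\tag{4}$$

### 3.1 Risk Function for the Clipped Estimator

The threshold $t$ is random. The next lemma lets us replace it by any convenient value.

**Lemma 2.** *Given $\Theta$, the risk of CSRR is at most $2\rho^2$. For every $b\ge\varepsilon$, it is also at most*
$$(1-2\varepsilon)^{-2}\Big[\|(\hat T-\varepsilon I)_+Z\|^2+\|(\hat G-bI)_+\|_F^2+2(b-\varepsilon)\rho^2\Big].$$

*Proof.* Complete the $\mathbf u_i$ to an orthonormal basis, with $\hat g_i=c_i=h_i=0$ on the new vectors. Put $\hat z_i=\langle\mathbf u_i,Z\rangle$. The risk is $\sum(1-h_i)^2\hat z_i^2+\sum h_i^2$, which is at most $2\rho^2$.

Since $(1-h_i)^2\le(1-c_i)^2+2t$, the risk is also at most
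$$\sum(1-c_i)^2\hat z_i^2+f(t),\qquad f(t)=2t\rho^2+\sum(c_i-t)_+^2 .$$
The function $f$ is convex with derivative $2\rho^2-2\sum(c_i-t)_+$, so the algorithm's $t$ minimizes it on $[0,\infty)$. Put $\gamma=(1-2\varepsilon)^{-1}$ and replace $t$ by $t'=\gamma(b-\varepsilon)$. The claim follows from $(c_i-t')_+\le\gamma(\hat g_i-b)_+$ and $1-c_i\le\gamma(1-\hat g_i-\varepsilon)_+$. ∎

### 3.2 Risk Inflation Bound

**Theorem 1.** *Let $\rho\ge1$, $0<\varepsilon\le1/20$, and*
$$r=512\Big(\frac\kappa\varepsilon+\rho\sqrt{\frac k\varepsilon}\Big).$$
*Take a Gaussian sketch with $m\ge Cr$ or an SRHT with $m\ge Cr\log r$. Then CSRR has inflation at most $1+12\varepsilon$, for all $n,p,\lambda$.*

*Proof.* For large enough $C$ we have $m\ge r$, $2^q\ge4r^4$, and, by (2),
$$\big(\mathbb E\|W(\Theta^\top\Theta-I)W^\top\|^q\big)^{1/q}\le\tfrac18\big(\|W\|^2+\|W\|_F^2/r\big).\tag{5}$$
By Lemma 2 we may assume $V\le2\rho^2$. Put $\delta=d/r$ and $b=\max(\varepsilon,16\delta)$. By (4),
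$$\delta\le\frac{\sqrt{\varepsilon V}}{512\rho}\le\min(1,\sqrt V).\tag{6}$$

*Step 1: bias.* Let $\mathcal A=\{F\succeq-I/2\}$. By (5) and Markov's inequality, $\mathbb P(\mathcal A^c)\le2^{-q}$. Moreover $\mathcal A^c$ is empty unless $\|G\|>1/2$, and in that case $V>1/4$. Hence $\mathcal A^c$ contributes at most $4V\rho^22^{-q}\le\varepsilon V$ to $\mathbb E\|(\hat T-\varepsilon I)_+Z\|^2$.

Put $a=\min(\varepsilon,8\delta)$, $y=(T-aI)Z$ and $w=T^{1/2}y=(T-aI)u$. Then $\|w\|\le\|u\|$. By (3),
$$(\hat T-aI)Z=y-T^{1/2}(I+F)^{-1}Fu .$$
Expand the squared norm, using $(I+F)^{-1}=I-F(I+F)^{-1}$ in the cross term. On $\mathcal A$ this gives
$$\|(\hat T-\varepsilon I)_+Z\|^2\le\|(\hat T-aI)Z\|^2\le\Psi:=\|y\|^2-2\langle w,Fu\rangle+4\|Fw\|\|Fu\|+4\|Fu\|^2 .$$
We always have $\Psi\ge\|y-T^{1/2}Fu\|^2\ge0$, so $\mathbb E[\Psi1_{\mathcal A}]\le\mathbb E\Psi$. By (4),
$$\mathbb E\Psi\le\|y\|^2+16\delta\|u\|^2=B+a^2\|Z\|^2+2(8\delta-a)\|u\|^2 .$$
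Here $a^2\rho^2\le\varepsilon V$ by (6), and $0\le8\delta-a\le b-\varepsilon$. Therefore
$$\mathbb E\|(\hat T-\varepsilon I)_+Z\|^2\le B+2\varepsilon V+2(b-\varepsilon)\rho^2.\tag{7}$$

*Step 2: variance.* Since $(I+F)^{-1}\succeq I-F$, we have $\hat G\preceq G+N$ with $N=T^{1/2}FT^{1/2}$. Let $P$ project onto the coordinates with $g_i\le b$. Put $N_0=PNP$ and $J=(N_0-\frac b2I)_+$. Then
$$\hat G-bI\preceq M+J,\qquad M=(G-\tfrac b2I)_++(N-N_0).$$
By monotonicity of eigenvalues, $\|(\hat G-bI)_+\|_F\le\|M\|_F+\|J\|_F$.

The matrix $N-N_0$ has mean zero, so (4) gives
$$\mathbb E\|M\|_F^2\le\sum_i(g_i-b/2)_+^2+4\delta\sum_{g_i>b}g_i\le V-\frac S4,\qquad S:=\sum_i\min(g_i^2,bg_i).$$
The second inequality uses $g^2-(g-b/2)_+^2\ge\min(g^2,bg/2)$ and $4\delta\le b/4$.

Apply (5) to $W=PTX$. With (6), it gives $(\mathbb E\|N_0\|^q)^{1/q}\le\frac14\min(b,\sqrt V)$. Since $J$ has rank at most $k$,
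$$\mathbb E\|J\|_F^2\le k\,\frac{\mathbb E\|N_0\|^q}{(b/2)^{q-2}}\le k2^{-q}V\le\varepsilon^2V .$$
Minkowski's inequality now yields
$$\mathbb E\|(\hat G-bI)_+\|_F^2\le V-S/4+3\varepsilon V.\tag{8}$$

*Step 3: the saved variance pays for the added bias.* By Lemma 2, (7) and (8), the expected risk is at most
$$(1-2\varepsilon)^{-2}\big[(1+5\varepsilon)R+4(b-\varepsilon)\rho^2-S/4\big].$$
Since $(1+5\varepsilon)(1-2\varepsilon)^{-2}\le1+12\varepsilon$, it suffices to prove $S\ge16(b-\varepsilon)\rho^2$. This is trivial if $b=\varepsilon$.

Otherwise $d=br/16>32\kappa$. As $d\le k$, this forces $\kappa=\rho^2$. If the weights $g_i>b$ sum to at least $d/2$, then $S\ge bd/2\ge16b\rho^2$. If not, the other weights sum to at least $d/2$, and Cauchy-Schwarz gives
$$S\ge\frac{d^2}{4k}=\frac{b^2r^2}{1024k}\ge256\,b\rho^2 .\qquad∎$$

### 3.3 Lower Bound for All Sketches and Estimators

**Theorem 2.** *If $0<\varepsilon\le1/2000$ and $\kappa\ge C\log(1/\varepsilon)$, then*
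$$c\Big(\frac\kappa\varepsilon+\rho\sqrt{\frac k\varepsilon}\Big)\le m^*(k,\rho,\varepsilon)\le C\Big(\frac\kappa\varepsilon+\rho\sqrt{\frac k\varepsilon}\Big).$$

The upper bound follows from Theorem 1. For the lower bound we use a prior under which RR is nearly Bayes, while the leading eigenspace has a random tilt that the sketch cannot resolve.

Fix integers $j,\ell\ge1$ with $j+\ell\le k$, numbers $L,x,\alpha>0$ and $v\ge0$, and a vector $a\in\mathbb R^j$. Take $n=j+\ell$; larger $n$ is handled by adding zero rows. Let $A$ be an $\ell\times j$ matrix with independent $N(0,\alpha)$ entries. Let $P$ now project onto the last $\ell$ coordinates, and put
$$U=\begin{pmatrix}I_j\\A\end{pmatrix},\qquad\Sigma_y=LUU^\top+yP,\qquad T_y=(I+\Sigma_y)^{-1}.$$
Given $A$, draw the columns of $X$ from $N(0,\Sigma_x/p)$ and draw $Z$ from $N(Ua,\Sigma_v)$, all independently.

In blocks, $Z_1\sim N(a,LI_j)$ is independent of $A$, and $Z_2=AZ_1+\sqrt v\,\zeta$ with $\zeta$ standard Gaussian. For $p\ge n$ the design has full row rank almost surely, so $Z=X\beta$ for some $\beta$.

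With $w_1,\dots,w_m\sim N(0,LI_j)$ independent of each other and of $Z_1$, define
$$Q=Z_1^\top\Big(\frac I\alpha+\frac1x\sum_{i=1}^mw_iw_i^\top\Big)^{-1}Z_1,\qquad \pi=4\,\mathbb E\big[\|Z\|^21_{\|Z\|>\rho}\big],$$
$$\mathrm{Reg}=\frac{\|a\|^2}{L^2}+\frac{(x-v)^2}{1+v}\Big(j+\frac\ell{(1+x)^2}\Big).$$

**Lemma 3.** *For some $\mathcal E\in[0,j]$,*
$$\Gamma^*(k,\rho,m)\ge\frac{\mathcal E+\ell\,\mathbb E\frac{v+Q}{1+v+Q}-\pi}{\mathcal E+\frac{\ell v}{1+v}+\alpha j\ell+\mathrm{Reg}}.\tag{9}$$
*For every $s\ge2$ we have $\pi\le4\Lambda^2(\Lambda/\rho)^{s-2}$, where*
$$\Lambda=\big(\|a\|+\sqrt{L(j+s)}\big)\big(1+\sqrt{\alpha(\ell+s)}\big)+\sqrt{v(\ell+s)} .$$

*Proof.* Let $p\ge\max(m,n)$, and take a procedure with inflation at most $\Gamma$. Projecting its output onto the ball of radius $\rho$ preserves its guarantee. Averaging over the prior then gives
$$\mathbb E\|\hat Y-Z\|^2\le\Gamma\,\mathbb ER+\pi .$$
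Let $\mathcal E$ be the Bayes risk for estimating $Z_1$ from $(A,Y)$. The estimate $Y_1$ shows that $\mathcal E\le j$.

*Risk of the procedure.* Condition on $\Theta$, and choose $m$ orthonormal vectors whose span contains its rows. Multiplying $\sqrt p\,X$ by these vectors gives $m$ samples which, given $A$, are independent $N(0,\Sigma_x)$. The sketch is a function of these samples, so we may reveal them. They have the form $(w_i,Aw_i+\sqrt x\,\zeta_i)$ with $\zeta_i$ standard Gaussian.

For the first block, reveal $A$ as well. The samples are then irrelevant, and the risk is at least $\mathcal E$.

For the second block, reveal $Z_1$ instead. Given the samples, the rows of $A$ are independent Gaussians with covariance $(I/\alpha+\sum w_iw_i^\top/x)^{-1}$. Given also $Z_1$, the vector $Z_2$ is therefore Gaussian with covariance $(v+Q)I$. After $Y$ is observed, its Bayes risk is $\ell(v+Q)/(1+v+Q)$. This gives the numerator of (9), which does not depend on $p$.

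*Risk of RR.* As $p\to\infty$ we have $K\to\Sigma_x$, and $R\le\|Z\|^2+k$. So $\mathbb ER$ tends to the risk of $Y-T_xY$. That risk is the Bayes risk given $(A,Y)$, plus the mean squared distance from $Y-T_xY$ to the posterior mean $Y-T_v(Y-Ua)$.

Estimating $Z_2$ by $(AY_1+vY_2)/(1+v)$ shows that the Bayes risk is at most $\mathcal E+\ell v/(1+v)+\alpha j\ell$. The difference between the posterior mean and $Y-T_xY$ is
$$T_xUa+(v-x)T_xPT_v(Y-Ua).$$
Since $Ua=L^{-1}\Sigma_x\binom a0$, the first term has norm at most $\|a\|/L$. Given $A$, the second term is centered, with second moment $(x-v)^2\operatorname{Tr}(T_xPT_vPT_x)$. From $T_y\preceq(I+yP)^{-1}$ we get $PT_vP\preceq I/(1+v)$ and $\operatorname{Tr}T_x^2\le j+\ell/(1+x)^2$. So the mean squared distance is at most $\mathrm{Reg}$, which proves (9).

*Truncation.* Given $Z_1$, we have $AZ_1\sim N(0,\alpha\|Z_1\|^2I)$. The length of a standard Gaussian vector in $\mathbb R^i$ has $L^s$ norm at most $\sqrt{i+s}$. Hence $\mathbb E\|Z\|^s\le\Lambda^s$, and Markov's inequality bounds $\pi$. ∎

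*Proof of Theorem 2.* Put
$$\mu=\|a\|^2+jL,\qquad\chi=128\varepsilon(j+\ell v),\qquad\alpha=\frac\chi{\ell\mu},\qquad\bar m=\frac x{\alpha L}=\frac{x\ell\mu}{L\chi}.$$
We claim that $m^*>\bar m$ whenever
$$j\le\ell,\qquad v\le1,\qquad L\ge64,\qquad\mathrm{Reg}\le\chi/64,\qquad\pi\le\varepsilon.\tag{10}$$

Let $m\le\bar m$. Operator convexity of the inverse gives $\mathbb EQ\ge\mu/(1/\alpha+Lm/x)\ge\alpha\mu/2$. Also $\mathbb EQ^2\le\alpha^2\mathbb E\|Z_1\|^4\le3\alpha^2\mu^2$, and $\alpha\mu\le256\varepsilon\le1/6$. Thus
$$\mathbb E\frac{v+Q}{1+v+Q}-\frac v{1+v}\ge\mathbb E\Big[\frac Q4-\frac{Q^2}8\Big]\ge\frac{\alpha\mu}{16}.$$
Put $\mathcal E_0=\mathcal E+\ell v/(1+v)\le\chi/(128\varepsilon)$. Both $\alpha j\ell$ and $\pi$ are at most $\chi/64$. So (9) gives
$$\Gamma^*\ge\frac{\mathcal E_0+3\chi/64}{\mathcal E_0+\chi/32}\ge1+\frac{2\varepsilon}{1+4\varepsilon}>1+\varepsilon,$$
which proves the claim.

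With $j_0=\lfloor\kappa/3600\rfloor$, we use three choices of parameters. The third is used only when $\rho^2\ge k/\varepsilon$.

| | $j$ | $\ell$ | $a$ | $L$ | $x$ | $v$ | $\bar m$ is at least |
|---|---|---|---|---|---|---|---|
| I | $j_0$ | $j_0$ | $0$ | $64$ | $1$ | $1$ | $c\kappa/\varepsilon$ |
| II | $j_0$ | $k-j_0$ | $0$ | $64$ | $\sqrt{2\varepsilon j_0/k}$ | $0$ | $c\sqrt{k\kappa/\varepsilon}$ |
| III | $1$ | $k-1$ | $\rho/16$ | $a/\sqrt{2\varepsilon k}$ | $1$ | $1$ | $c\rho\sqrt{k/\varepsilon}$ |

The values of $\mathrm{Reg}$ are at most $0$, $2\varepsilon j_0$ and $2\varepsilon k$, so $\mathrm{Reg}\le\chi/64$ in each case. In III, $L\ge1/(16\sqrt2\,\varepsilon)\ge64$. It remains to check the condition on $\pi$ in (10).

In I and II take $s=2j_0$. Then $\alpha(\ell+s)\le12\varepsilon\le1$, so $\Lambda\le30\sqrt{j_0}\le\rho/2$. Hence $\pi\le3600j_0\,2^{2-2j_0}\le\varepsilon$, by the assumption on $\kappa$.

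In III take $s=a^2/L-1$, so that $s+1=a\sqrt{2\varepsilon k}\ge k/12$. Then
$$\alpha(\ell+s)\le64/L^2+256\varepsilon/L\le1,\qquad \ell+s\le\varepsilon\rho^2+a^2/64\le a^2 .$$
So $\Lambda\le5a\le\rho/2$, and $\pi\le4\rho^22^{-s}=512(s+1)^22^{-s}/(\varepsilon k)\le\varepsilon$.

If $\rho^2\le k$, choices I and II prove the theorem. If $k<\rho^2<k/\varepsilon$, choice I suffices, since $\rho\sqrt{k/\varepsilon}\le k/\varepsilon$. Otherwise use I and III. ∎

### 3.4 The Exact Inflation for Strong Signals

Consider the limit
$$k\to\infty,\qquad\rho^2/k\to\infty,\qquad\rho\sqrt k/m\to\eta\in(0,\infty).\tag{11}$$
For statements about the SRHT, assume also that $\rho^2/(k\log^2k)\to\infty$. Then $\rho/m\to0$ and $\omega(k+q)/m\to0$ for either sketch. Define
$$\Gamma(\eta)=\sup_{x,\theta>0,\ v\ge0}\ \frac{(v+\theta x)/(1+v+\theta x)}{\theta^2/\eta^2+(v+x^2)/(1+x)^2}.\tag{12}$$
A *filter* is a smooth function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. It defines the prediction $Y-\phi(\hat T)Y$. The filter $\phi(\tau)=\tau$ is RR on the sketch.

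**Theorem 3.** *In the limit (11), $\Gamma^*(k,\rho,m)\to\Gamma(\eta)$. For every $\Gamma'>\Gamma(\eta)$, some fixed filter has inflation at most $\Gamma'+o(1)$ with either sketch.*

We first compute the risk of a filter and bound the function (12).

**Lemma 4.** *Fix a filter and write $\phi_i=\phi(\tau_i)$. In the limit (11), uniformly over designs and signals, its expected risk is at most*
$$\sum_i\Big[\phi_i^2(Z_i^2+\vartheta x_i)+(1-\phi_i)^2\Big]+o(R),\qquad\vartheta=\frac{Z^\top GTZ}m.\tag{13}$$
*For the Gaussian sketch, equality holds.*

*Proof.* By (2) there is a sequence $\Delta\to0$, independent of the instance, such that $(\mathbb E\|F\|^q)^{1/q}\le\Delta\|G\|/2$. Let $\mathcal A=\{\|F\|\le\Delta\}$. Markov's inequality gives
$$\mathbb E\big[(1+\|F\|^2)1_{\mathcal A^c}\big]\le2(\|G\|/2)^q\le m^{-4}V.\tag{14}$$
By (4), $\mathbb E\|Fu\|^2\le2\rho\sqrt{kBV}/m=O(R)$.

The function $\psi(\tau)=\phi(\tau)/\tau$ extends continuously to $[0,1]$. On $\mathcal A$ we have $\|\hat T-T\|\le2\Delta$. Approximating $\psi$ by polynomials shows that $\|\psi(\hat T)-\psi(T)\|=o(1)$ there, uniformly. Also, by (3), $\hat TZ$ differs from $TZ-T^{1/2}Fu$ by at most $2\Delta\|Fu\|$ on $\mathcal A$. Therefore
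$$\phi(\hat T)Z=\phi(T)Z-\psi(T)T^{1/2}Fu+e,$$
where $\|e\|\le o(1)(\sqrt B+\|Fu\|)$ on $\mathcal A$, and $\|e\|\le C\rho(1+\|F\|)$ always. By (14), $\mathbb E\|e\|^2=o(R)$.

The two main terms are orthogonal in $L^2$ and have second moments $O(R)$. By (1),
$$\mathbb E\|\psi(T)T^{1/2}Fu\|^2\le\frac1m\sum_i\psi(\tau_i)^2\tau_i\big(g_i\,u^\top Gu+g_i^2u_i^2\big)=\vartheta\sum_i\phi_i^2x_i+O(B/m),$$
with equality in the Gaussian case. This accounts for the bias.

A Lipschitz function of symmetric matrices is Lipschitz in Frobenius norm. So $\|\phi(\hat T)-\phi(T)\|_F$ is at most $C\|F\|_F$ on $\mathcal A$, and it is always at most $2\sqrt k$. Since $\mathbb E\|F\|_F^2\le2kV/m$, (14) shows that its second moment is $o(V)$. As $\|I-\phi(T)\|_F^2=O(V)$, the expected variance is $\sum(1-\phi_i)^2+o(V)$. ∎

**Lemma 5.** *We have $\max(1,\eta/2)\le\Gamma(\eta)\le\frac12(1+\sqrt{1+\eta^2})$. For $\eta<2$,*
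$$\frac{\eta^2}{27}\le1-\frac1{\Gamma(\eta)}\le\frac{\eta^2}{27(1-\eta^2/4)}.\tag{15}$$

*Proof.* The three lower bounds come from the following choices in (12): $v=x$ with $\theta\to0$; $v=0$ and $\theta=\eta x$ with $x\to0$; and $x=1/2$, $\theta=\eta^2/9$, $v=(1-\theta)/2$.

For the upper bounds put $\tau=1/(1+x)$, $g=1-\tau$ and $w=v+\theta x$. The numerator in (12) is $h=w/(1+w)$, and
$$(v+x^2)\tau^2+\theta g\tau=w\tau^2+g^2=h+(1+w)(g-h)^2.\tag{16}$$
The number $\Gamma_0=\frac12(1+\sqrt{1+\eta^2})$ satisfies $\eta^2/(4\Gamma_0)=\Gamma_0-1$. Hence $\theta g\tau\le\Gamma_0\theta^2/\eta^2+(\Gamma_0-1)g^2$, and (16) gives $\Gamma(\eta)\le\Gamma_0$.

By (16) and minimization over $\theta$, the denominator in (12) is at least $h+(g-h)^2-\eta^2g^2\tau^2/4$. Substitute $g\tau\le h(1-h)+|g-h|$ and minimize over $|g-h|$. The denominator is then at least $h-\eta^2h^2(1-h)^2/(4-\eta^2)$. Finally use $h(1-h)^2\le4/27$. ∎

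*Proof of Theorem 3.* *Lower bound.* Fix $x,\theta,v$, a number $c_0\in(0,1)$, and $M>0$. Apply Lemma 3 with
$$j=1,\quad\ell=k-1,\quad a=c_0\rho,\quad L=\frac{a^2}{m\theta},\quad\alpha=\frac{Mx}{mL},\quad s=\sqrt\rho .$$
Then $L(1+s)/a^2\to0$, $\alpha(\ell+s)\to0$ and $(\ell+s)/\rho^2\to0$. So $\Lambda/\rho\to c_0$ and $\pi\to0$.

In probability, $Z_1/a\to1$ and $\sum w_i^2/(mL)\to1$, so $Q\to\theta xM/(M+1)$. The denominator in (9), divided by $k$, tends to
$$\frac v{1+v}+\frac{\theta^2}{c_0^2\eta^2}+\frac{(x-v)^2}{(1+v)(1+x)^2}=\frac{\theta^2}{c_0^2\eta^2}+\frac{v+x^2}{(1+x)^2}.$$
Letting $M\to\infty$ and $c_0\to1$ proves $\liminf\Gamma^*\ge\Gamma(\eta)$.

*Construction of the filter.* Write $\Gamma=\Gamma(\eta)$. Fix $\tau\in(0,1)$, with $g=1-\tau$ and $x=g/\tau$. The function
$$y^2(v+\theta x)+(1-y)^2-\Gamma\big(\theta^2/\eta^2+v\tau^2+g^2\big)$$
is convex in $y\in[0,1]$ and concave in $(v,\theta)\in[0,\infty)^2$. Its minimum over $y$ is nonpositive, by (12). By Sion's minimax theorem, one value of $y$ makes it nonpositive for all $(v,\theta)$. Letting $v\to\infty$, and separately maximizing over $\theta$ at $v=0$, gives
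$$y^2\le\Gamma\tau^2,\qquad\frac{\eta^2x^2y^4}{4\Gamma}+(1-y)^2\le\Gamma g^2.\tag{17}$$

Replace $\Gamma$ by $\Gamma'$ in (17). Both inequalities become strict, so the same $y$ works in a neighborhood of $\tau$. Since $\Gamma'>\max(1,\eta/2)$, the value $y=0$ works near $\tau=0$, and $y=1$ works near $\tau=1$.

The constraints are convex in $y$. A smooth partition of unity therefore gives a filter such that $y=\phi(\tau)$ satisfies (17) with $\Gamma'$ for all $\tau\in(0,1]$, and $\phi=0$ on some interval $[0,\tau_0]$ with $\tau_0>0$.

*Risk of the filter.* Split $B=B_0+B_1$ according to whether $\tau_i\le\tau_0$ or $\tau_i>\tau_0$. The first inequality of (17) gives $\sum\phi_i^2Z_i^2\le\Gamma'B_1$ and $\sum\phi_i^2x_i\le\Gamma'k$.

By Cauchy-Schwarz, $\vartheta\le\theta+B_1/(\tau_0m)$ with $\theta=\rho\sqrt{B_0}/m$. The second summand contributes $O(kB/m)=o(R)$ to (13). The second inequality of (17) gives
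$$\phi_i^2\theta x_i+(1-\phi_i)^2\le\Gamma'(\theta^2/\eta^2+g_i^2).$$
The left side vanishes when $x_i=0$. Sum over the at most $k$ other indices, and use $k\theta^2/\eta^2=(1+o(1))B_0$. The expected risk is at most $\Gamma'(B_0+B_1+V)+o(R)$. ∎

**Comparison with PCA.** Without the cap, CSRR is RR on the sketch at $\varepsilon=0$. As $\varepsilon\uparrow1/2$, it becomes principal component regression with threshold $n\lambda$. On the full design, that method has at most four times the risk of RR [16]. Theorems 1 and 2 show that a small step towards it, together with the cap, is a rate-optimal way to compete with RR from a sketch.

## 4 Comparison with SRHT-DRR

Since our claims concern worst cases, we compare the methods analytically.

**Proposition 1.** *For all $k,\rho,m$, the inflation of SRHT-DRR, maximized over $(n,p)$, is at least $1+(k+1)/m$. In the limit (11), with the extra condition for the SRHT, it tends to $1+\eta/2$.*

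*Proof.* For $\phi(\tau)=\tau$, (13) and (4) bound the risk by $R+\rho\sqrt{kBV}/m+o(R)$. This is at most $(1+\eta/2+o(1))R$.

For the lower bounds, fix a positive definite $k\times k$ matrix $\Sigma$, and let $X$ have independent $N(0,\Sigma/p)$ columns. Since $\Theta\Theta^\top=(p/m)I$, the columns of $X\Theta^\top$ are independent $N(0,\Sigma/m)$. Also $K\to\Sigma$ as $p\to\infty$. So it suffices to treat a Gaussian sketch of a design with kernel $\Sigma$.

Take $\Sigma=xI$ and $Z=0$, and let $x\to0$. The risk ratio tends to $\mathbb E\|X_HX_H^\top\|_F^2/(kx^2)=1+(k+1)/m$.

Next take $\Sigma=\operatorname{diag}\big(\rho/(x\sqrt k),x,\dots,x\big)$ and $Z=(\rho,0,\dots,0)$. In the limit (11), $B\sim kx^2$, $V\sim kx^2/(1+x)^2$ and $\vartheta\to\eta x$. By the equality case of Lemma 4, the ratio tends to $1+\eta/(1+(1+x)^2)$. Let $x\to0$. ∎

Thus SRHT-DRR needs more than $k/\varepsilon$ features however weak the signal is. For example, at $\rho^2=\sqrt k$ and fixed $\varepsilon$, CSRR needs only $O(k^{3/4}\log k)$ SRHT features. For strong signals, (15) gives these limiting values.

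| Sketch size | Inflation of SRHT-DRR | Minimax inflation |
|---|---|---|
| $m=\rho\sqrt k$ | $1.5$ | between $1.038$ and $1.052$ |
| $m=2\rho\sqrt k$ | $1.25$ | between $1.009$ and $1.010$ |

In this limit, one percent inflation costs SRHT-DRR $50\rho\sqrt k$ features. The same transform with a suitable filter needs at most $2\rho\sqrt k$.

## 5 Conclusion

The rank and the signal-to-noise ratio determine how many obliviously sketched features are needed to match RR on every design. Clipping and capping the ridge weights attains the optimal order. For strong signals, the SRHT with a suitable filter is asymptotically optimal among all oblivious sketches and estimators, including the constant.

Our results concern expected in-sample risk, and the lower bounds do not cover algorithms that revisit $X$. The exact minimax constant for weak signals remains open.

## Appendix: Properties of the Sketches

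The proof of Lemma 1 uses four published facts.

**(a)** [17] Let $\hat\Sigma$ be the sample covariance of $m$ independent $N(0,\Sigma)$ vectors, and let $t\ge1$. With probability at least $1-e^{-t}$, we have $\|\hat\Sigma-\Sigma\|\le C(\sqrt{\|\Sigma\|\nu_t}+\nu_t)$, where $\nu_t=(\operatorname{Tr}\Sigma+t\|\Sigma\|)/m$.

**(b)** (Hoeffding; see [18].) The expectation of a convex function of a sum of matrices sampled without replacement is at most its value under sampling with replacement.

**(c)** (Rudelson's lemma; see [19].) For fixed vectors $y_1,\dots,y_m$, independent signs $s_i$, and $q\ge\max(2,\log m)$,
$$\Big(\mathbb E\Big\|\sum s_iy_iy_i^\top\Big\|^q\Big)^{1/q}\le C\sqrt q\,\max_i\|y_i\|\,\Big\|\sum y_iy_i^\top\Big\|^{1/2}.$$

**(d)** [20] For a vector $s$ of independent signs, $(\mathbb E\|Ws\|^{2q})^{1/(2q)}\le C(\|W\|_F+\sqrt q\|W\|)$.

*Proof of Lemma 1.* For the Gaussian sketch, (1) is Wick's formula. Inequality (2) follows by integrating (a) with $\Sigma=WW^\top$.

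For the SRHT, write $\Theta^\top\Theta=\frac1m\sum_{i=1}^m\zeta_i\zeta_i^\top$, where the $\zeta_i$ are the sampled rows of $\sqrt p\,HD$. Given $D$, each $\zeta_i\zeta_i^\top$ has mean $I$. Unconditionally, each $\zeta_i$ is a vector of independent signs.

By (b), applied given $D$, it suffices to prove (1) and (2) for sampling with replacement. The summands $\zeta_i\zeta_i^\top-I$ are then conditionally independent and centered. So (1) follows from
$$\mathbb E\langle\zeta_1,a\rangle^2\langle\zeta_1,b\rangle^2\le\|a\|^2\|b\|^2+2\langle a,b\rangle^2 .$$

Let $e$ be the left side of (2), and put $y_i=W\zeta_i$. Conditional symmetrization, (c) and Cauchy-Schwarz give
$$e\le C\sqrt{q/m}\,\big(\mathbb E\max_i\|y_i\|^{2q}\big)^{1/(2q)}\,(e+\|W\|^2)^{1/2}.$$
Bound the maximum by the sum, and apply (d) together with $m^{1/(2q)}\le2$. This yields $e\le C\sqrt\nu\,(e+\|W\|^2)^{1/2}$. Solving for $e$ proves (2). ∎
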